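# Convex Quadratic Relaxations of the Generalized Trust-Region Subproblem with Linear Inequalities: A Barrier to Improvement and a Generic Zero–One Law on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized trust-region subproblem with linear inequality constraints has a known relaxation with two convex quadratic constraints. We ask what fraction of its gap can be closed, for all linear terms of the objective, by another convex quadratic relaxation. The competing relaxation may use any finite number of constraints and auxiliary variables, and may depend on all the data except the linear term. Under a regularity assumption, simplicity of an extreme generalized eigenvalue, and a boundary condition on the chords parallel to its eigenvector, we prove that no positive fraction can be closed. For a ball constraint and a simple negative smallest eigenvalue, we prove a converse: if no such chord is feasible, every fraction below one can be closed. In that setting the supremum of the attainable fractions is zero or one for almost all linear constraints. For one linear constraint that cuts a ball of dimension at least two and leaves its center feasible, the known relaxation is either always exact or cannot be improved by any positive fraction.

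**Keywords:** generalized trust-region subproblem; convex quadratic relaxation; extended formulation; relaxation gap

## 1. Introduction

We are concerned with the problem

$$
\begin{aligned}
p^*(a):=\inf\ \ & q_1(x):=x^TAx+2a^Tx\\
& q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& c_i^Tx\le d_i,\quad i=1,\dots,m,
\end{aligned}\tag{1}
$$

where the symmetric $n\times n$ matrices $A$ and $B$ may be indefinite. Without linear constraints, (1) is the generalized trust-region subproblem (GTRS). When the quadratic constraint defines a ball, it is the extended trust-region subproblem (eTRS), which arises in trust-region methods for linearly constrained problems [1].

Jiang and Li [2] reformulated the regular GTRS with two convex quadratic constraints. Wang and Kılınç-Karzan [3] showed that these constraints describe the convex hull of the epigraph. With linear constraints, relaxations of this kind can have a gap. For eTRS, sufficient conditions for the absence of a gap were given by Jeyakumar and Li [4], Hsia and Sheu [5], and Ho-Nguyen and Kılınç-Karzan [6]. For problem (1), Almaadeed, Taati, Salahi and Hamdi [7] studied the bound

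$$
p_0(a):=\inf_{x\in P}\ \sup_{\lambda\in I_{PSD}}\{q_1(x)+\lambda q_2(x)\},\qquad I_{PSD}:=\{\lambda\ge0: A+\lambda B\succeq0\},\tag{2}
$$

where $P$ is the polyhedron defined by the linear constraints. Their two convex quadratic relaxations (CQRs) correspond to a bounded and an unbounded interval $I_{PSD}$. They gave sufficient conditions for exactness, and proposed looking for equally simple relaxations that are tight more often.

Better bounds are available from more expensive models. Sturm and Zhang [8] gave an exact semidefinite formulation of eTRS with $m=1$, which Burer and Yang [9] extended to non-intersecting linear constraints.

The closest negative results that we know are of two kinds. The first concerns exact representability. Del Pia and Poskin [10] studied projections of sets defined by a convex quadratic inequality and linear inequalities, and Fawzi [11] and Bodirsky, Kummer and Thom [12] found obstructions to conic representations. The second bounds the error in terms of size. Examples are the bound of Ben-Tal and Nemirovski [13] for polyhedral approximations of the second-order cone, and the bound of Zhang and Wang [14] for linear cuts in box-constrained problems. Neither kind rules out a large CQR that always halves the gap of (2).

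Our results depend on the chords of the quadric $q_2=0$ that are parallel to a null vector of $A+\mu B$, where $\mu>0$ is an endpoint of $I_{PSD}$. We assume that this null space is one-dimensional. The contributions are as follows.

(i) For a regular problem (1), suppose that a feasible chord of positive length is a limit of chords with exactly one feasible endpoint. Then no CQR that is independent of $a$ closes a positive fraction of the gap $p^*-p_0$ for all $a$, whatever its size. A version for tangent chords also holds (Theorem 1).

(ii) For eTRS, if no chord is feasible, then every fraction below one is closed by some CQR (Theorem 2).

(iii) These results determine the supremum of the attainable fractions for eTRS with one linear constraint, and for almost all choices of $m$ linear constraints (Corollaries 1 and 2).

Section 2 contains the lower bound and Section 3 the converse and its consequences. The longer proofs are in Appendix A.

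**Notation 1.** We write $F$ for the feasible set of (1), $S:=\{x\in F:q_2(x)=0\}$, and $H_i:=\{x:c_i^Tx=d_i\}$. The norm $\|\cdot\|$ is Euclidean, and $t_+:=\max\{t,0\}$.

## 2. Convex Quadratic Relaxations and a Lower Bound on Their Gap

All data except $a$ are fixed. We use two assumptions.

**Assumption 1.** $F\neq\emptyset$, and $A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$.

**Assumption 2.** $I_{PSD}$ has a finite endpoint $\mu>0$ such that the null space of $M:=A+\mu B$ is spanned by a unit vector $z$.

Under Assumption 1, we have $\min_x(q_1+\hat\lambda q_2)\le p_0\le p^*<\infty$. Hence $p_0$ and $p^*$ are finite concave functions of $a$, and are continuous.

Call a set *representable* if it is a coordinate projection of a set defined by finitely many convex quadratic inequalities. Linear inequalities count as convex quadratic. A *CQR of (1)* is a representable set

$$
R=\{(x,t):\ \exists v\in\mathbb R^r,\ g_j(x,t,v)\le0,\ j=1,\dots,N\}\tag{3}
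$$

that contains $\{(x,t):x\in F,\ x^TAx\le t\}$. Its bound is

$$p_R(a):=\inf\{t+2a^Tx:(x,t)\in R\}.$$

There is no restriction on $N$, on $r$, or on how the $g_j$ are obtained from the fixed data. Dependence on $a$ must be restricted, since the single inequality $t+2a^Tx\ge p^*(a)$ would be exact. Both relaxations of [7] have the form (3) after a shift of $t$ by $2a^Tx$. The intersection of finitely many CQRs is a CQR.

We say that $R$ *closes the fraction* $\kappa\in[0,1]$ if

$$
p_R(a)\ge p_0(a)+\kappa\,\big(p^*(a)-p_0(a)\big)\quad\text{for all }a\in\mathbb R^n.\tag{4}
$$

Let $\kappa^*$ be the supremum of the fractions closed by CQRs.

Since $0<z^T(A+\hat\lambda B)z=(\hat\lambda-\mu)z^TBz$, we can define the affine reflection

$$
\sigma(x):=x-2\,\frac{z^T(Bx+b)}{z^TBz}\,z .
$$

If $q_2(x)=0$, then the zeros of $q_2$ on the line $x+\mathbb Rz$ are exactly $x$ and $\sigma(x)$. We call the segment $[x,\sigma(x)]$ a *chord*, and allow $x=\sigma(x)$. A chord is *feasible* if both endpoints belong to $F$.

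**Condition 1.** There is a feasible chord $[x^0,\sigma(x^0)]$ with $x^0\ne\sigma(x^0)$, and there are points $x_k\in S$ with $x_k\to x^0$ and $\sigma(x_k)\notin F$.

**Condition 2.** There is $\bar x\in S$ with $\sigma(\bar x)=\bar x$ and $B\bar x+b\ne0$ at which at least one linear constraint is active. For a suitable sign of $z$, every linear constraint active at $\bar x$ satisfies $c_i^Tz>0$.

The lower bound rests on two properties of representable sets. The first follows from a standard elimination of recession directions, as used for Frank–Wolfe type theorems [15].

**Lemma 1.** *Every nonempty representable set $R$ can be written as $\pi(C)$, where $C$ is defined by finitely many convex quadratic inequalities, $\pi$ is a coordinate projection, and $C\cap\pi^{-1}(W)$ is bounded whenever $W$ is bounded.*

**Proof.** See Appendix A.1. ∎

Convexity allows a point $X_k\in R$ to move toward another point $Y\in R$. In a representable set, it can also move almost as far parallel to the limit of these directions.

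**Lemma 2.** *Let $R$ be representable, let $Y,X_k\in R$, and let $\ell_k>0$ be bounded. Suppose that $(Y-X_k)/\ell_k\to T\neq0$. Then, for every $\theta\in(0,1)$,*

$$X_k+\theta\ell_kT\in R\quad\text{for all sufficiently large }k.$$

**Proof.** See Appendix A.2. ∎

**Example 1.** Consider

$$
\min\ -x_1^2+x_2^2+2a^Tx\quad\text{s.t.}\quad x_1^2-x_1\le0,\quad x_2\le x_1,
$$

with $2a=(1+\varepsilon^2,-2\varepsilon)$ and $0<\varepsilon\le1$. Relaxation (2) imposes $t\ge x_2^2-x_1$ on $F$ and gives $p_0=-(\varepsilon-\varepsilon^2/2)^2$.

For $0<x_2\le x_1\le1$, we have $x_2^2-x_1^2+x_1\ge x_2^2/x_1$. Hence the second-order cone constraint $(x_2)_+^2\le x_1(t+x_1)$ is valid. Adding it gives

$$t+2a^Tx=(t+x_1)+\varepsilon^2x_1-2\varepsilon x_2\ge0 .$$

The origin is feasible, so $p^*=0$ and one conic constraint closes the whole gap.

Now let $R$ be any CQR. Apply Lemma 2 with $Y=0$, $\ell_k=1$, and the points $(1,\varepsilon,\varepsilon^2-1)$ as $\varepsilon\to0$. For small $\varepsilon$, it gives $(1-\theta,\varepsilon,\varepsilon^2-1+\theta)\in R$. This point has objective value $-\theta\varepsilon^2$, so

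$$\limsup_{\varepsilon\to0}\ p_R/\varepsilon^2\le-1=\lim_{\varepsilon\to0}\ p_0/\varepsilon^2 .$$

The following theorem shows that this behavior is general.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, together with Condition 1 or Condition 2. For every CQR $R$ and every $\kappa\in(0,1]$, there is a nonempty open set of vectors $a$ on which*

$$
p_0(a)<p^*(a)\qquad\text{and}\qquad p_R(a)<p_0(a)+\kappa\,\big(p^*(a)-p_0(a)\big).
$$

*In particular, $\kappa^*=0$.*

**Proof.** See Appendix A.3. ∎

**Example 2.** The quadratic constraint need not be convex. Take $A=I$, $q_2(x)=1-x_1^2+x_2^2$, and the constraint $x_1\le2$. Then $I_{PSD}=[0,1]$, $\mu=1$, and $\sigma(x)=(-x_1,x_2)$. Condition 1 holds at $x^0=(-2,\sqrt3)$, so $\kappa^*=0$.

**Remark 1.** Under Condition 1, Theorem 1 remains true when the $g_j$ in (3) are convex polynomials of any degree. This is proved at the end of Appendix A.3, by Rockafellar's argument for faithfully convex functions [16]. The theorem does not cover second-order cone constraints, for which Lemma 2 fails, as Example 1 shows.

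## 3. Conditions for Closing the Gap on the Ball

In this section $n\ge2$ and $q_2(x)=\|x\|^2-1$. Assumption 2 then says that $\lambda_{\min}(A)=-\mu$ is negative and simple, and $\sigma$ is the orthogonal reflection in $z^\perp$. Put

$$
w(x):=1-\|x\|^2,\qquad h(x):=x^TMx-\mu=x^TAx-\mu w(x).
$$

For $0\le\rho\le\mu$, define

$$
p_\rho(a):=\min_{x\in F}\{h(x)+2a^Tx+\rho w(x)\}.
$$

These values are nondecreasing in $\rho$. They equal the bound (2) at $\rho=0$ and $p^*$ at $\rho=\mu$.

Call a function $g:\mathbb R^n\to\mathbb R$ *admissible* if its epigraph is representable and $g(x)\le x^TAx$ on $F$. For instance, $h$ is admissible. A finite family $\mathcal G$ of admissible functions defines the CQR

$$\{(x,t):x\in F,\ g(x)\le t\ \text{ for all }g\in\mathcal G\}.$$

The next lemma uses Huber's function [17] to turn a locally valid cut into a globally valid one.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $x^0\in F$. Let $\varphi$ be a polynomial of degree at most two whose Hessian $Q$ satisfies $Qz=0$ or $z^TQz>0$. Suppose that $\varphi\le w$ on $F$ near each point of $S\cap(x^0+\mathbb Rz)$. Then, for some $\rho>0$, there is an admissible function that equals $h+\rho\varphi$ near $x^0$.*

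**Proof.** See Appendix A.4. ∎

**Lemma 4.** *Let Assumptions 1 and 2 hold, and suppose that no chord is feasible. For every $\eta\in(0,1)$, there are $\rho\in(0,\mu]$ and a CQR $R$ such that $p_R\ge(1-\eta)p_\rho+\eta p_0$ on $\mathbb R^n$.*

**Proof.** See Appendix A.5. ∎

**Lemma 5.** *Let Assumptions 1 and 2 hold.*

1. *For every $\rho\in(0,\mu]$, there is $\delta>0$ such that each $a$ satisfies $p_\rho(a)=p^*(a)$ or $p^*(a)-p_0(a)\ge\delta$.*
2. *For every $\varepsilon>0$, there is a CQR $R$ with $p_R\ge p^*-\varepsilon$ on $\mathbb R^n$.*

**Proof.** See Appendix A.6. ∎

**Theorem 2.** *Consider eTRS under Assumptions 1 and 2. If no chord is feasible, then every fraction $\kappa<1$ is closed by some CQR. Thus $\kappa^*=1$.*

**Proof.** Let $\eta\in(0,1)$. Take $\rho$ and a CQR from Lemma 4, then $\delta$ from Lemma 5(1), and then a CQR from Lemma 5(2) with $\varepsilon=\eta\delta$. Let $R$ be the intersection of the two CQRs.

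If $p_\rho(a)=p^*(a)$, the first CQR gives $p_R\ge p^*-\eta(p^*-p_0)$. Otherwise, the second gives $p_R\ge p^*-\eta\delta\ge p^*-\eta(p^*-p_0)$. Hence $R$ closes the fraction $1-\eta$. ∎

**Remark 2.** Theorem 1 concerns the relative gap. By Lemma 5(2), the absolute error on the ball can be made uniformly small. The objectives that defeat a very accurate CQR therefore have a small gap.

For one linear constraint, the two theorems give an explicit classification.

**Corollary 1.** *Consider eTRS with $n\ge2$, $\lambda_{\min}(A)<0$, and one constraint $c^Tx\le d$, where $\|c\|=1$ and $|d|<1$. If some eigenvector for $\lambda_{\min}(A)$ is orthogonal to $c$, then $p_0=p^*$ for all $a$. Otherwise Assumption 2 holds, and*

$$
\kappa^*=\begin{cases}0,& d\ge-\sqrt{1-(c^Tz)^2},\\[2pt] 1,& d<-\sqrt{1-(c^Tz)^2}.\end{cases}
$$

*In particular, if $d\ge0$, then either (2) is exact for all $a$, or $\kappa^*=0$.*

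**Proof.** The first statement is known [5–7]. A minimizer of (2) can be moved along the eigenvector, in a direction that does not increase $a^Tx$, until it reaches the sphere.

Otherwise the eigenspace is one-dimensional, and we may write $c=\gamma z+c'$ with $\gamma>0$ and $c'\perp z$. For $y\perp z$ with $\|y\|\le1$, the chord with endpoints $y\pm\sqrt{1-\|y\|^2}\,z$ is feasible exactly when

$$\psi(y):=c'^Ty+\gamma\sqrt{1-\|y\|^2}\le d .$$

The minimum of $\psi$ is $-\|c'\|=-\sqrt{1-\gamma^2}$, attained at a unit vector $y^0$. If $d<-\|c'\|$, Theorem 2 applies. If $d=-\|c'\|$, Condition 2 holds at $\bar x=y^0$.

If $d>-\|c'\|$, then $\psi(y^0)<d<1=\psi(c')$. Let $\hat y$ be the last point with $\psi\le d$ on the segment from $y^0$ to $c'$. Then $\psi(\hat y)=d$ and $\|\hat y\|<1$. The endpoint $x^0=\hat y-\sqrt{1-\|\hat y\|^2}\,z$ therefore satisfies $c^Tx^0<d$. The chords immediately beyond $\hat y$ have a feasible endpoint near $x^0$ and an infeasible other endpoint, so Condition 1 holds. Theorem 1 settles the last two cases. ∎

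**Corollary 2.** *Fix $n\ge2$, $m\ge1$, and a matrix $A$ whose smallest eigenvalue is negative and simple. For Lebesgue-almost all $(c_i,d_i)_{i=1}^m$ such that $F$ is a nonempty proper subset of the ball,*

$$
\kappa^*=\begin{cases}0,&\text{if some chord is feasible},\\ 1,&\text{otherwise.}\end{cases}
$$

**Proof.** By Theorem 2, we may assume that some chord is feasible. We discard two null sets of data.

First, increasing all $d_i$ by the same positive amount makes both endpoints of a feasible chord satisfy the linear constraints strictly. For fixed $c_i$, each line in the direction $(1,\dots,1)$ thus contains at most one $d$ that has a feasible chord but no strictly feasible chord. By Fubini's theorem, we may assume that a strictly feasible chord exists.

Second, let $\Sigma$ be the unit sphere and put $Z:=\Sigma\cap\bigcup_{i,j}(H_i\cap\sigma(H_j))$. For almost all data, $H_i\ne\sigma(H_j)$ for all $i,j$. If $n\ge3$, then $Z$ is a finite union of closed submanifolds of codimension at least two in $\Sigma$. If $n=2$, then $Z$ is empty for almost all data. We may therefore assume that $\Sigma\setminus Z$ is connected and dense in $\Sigma$.

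The closed set $S\cap\sigma(S)$ has nonempty interior in $\Sigma$ and is not all of $\Sigma$. Hence it contains a point $x^0\notin Z$ that is a limit of points $x_k\in\Sigma\setminus(S\cap\sigma(S))$. The set $Z$ is invariant under $\sigma$. After passing to a subsequence and applying $\sigma$ if necessary, we may assume that $\sigma(x_k)\notin P$.

Then $\sigma(x^0)\in H_j$ for some $j$. Since $x^0\notin Z$, the point $x^0$ lies on no $H_i$. It follows that $x^0\ne\sigma(x^0)$ and that $x_k\in S$ for large $k$. This is Condition 1, and Theorem 1 applies. ∎

## 4. Conclusions

Under the hypotheses of Theorem 1, the relaxations of [7] are optimal in the sense of (4): no number of additional convex quadratic constraints and auxiliary variables guarantees a positive fraction of their gap. On the ball, with a simple negative smallest eigenvalue and generic linear constraints that cut the ball, this happens exactly when some chord is feasible. Otherwise, every fraction below one is attainable.

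We have not determined $\kappa^*$ for all exceptional data with $m\ge2$, or for multiple extreme eigenvalues in general. In particular, we do not know whether values strictly between zero and one occur.

## Appendix A

### Appendix A.1. Proof of Lemma 1

If a convex polynomial $g$ is bounded above on a ray with direction $e$, then there is $\gamma\ge0$ such that

$$
g(\zeta+\tau e)=g(\zeta)-\gamma\tau\quad\text{for all }\zeta\text{ and }\tau.\tag{A1}
$$

Indeed, a convex univariate polynomial that is bounded above on a half-line is affine. A finite convex function that is affine on one line is affine, with the same slope, on all parallel lines [18, Section 8].

Choose a representation $R=\pi(C)$ with the fewest auxiliary variables. If the boundedness property fails, the closed convex set $C$ has a recession direction $e\neq0$ with $\pi e=0$. Each constraint then satisfies (A1).

Deleting the constraints with $\gamma>0$ does not change the projection, because they can be satisfied by moving along $e$. The remaining constraints are invariant along $e$, so the auxiliary variables can be restricted to $e^\perp$. This removes one auxiliary variable, a contradiction. ∎

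### Appendix A.2. Proof of Lemma 2

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Take $R=\pi(C)$ as in Lemma 1. Choose $\bar\zeta,\zeta_k\in C$ with $\pi\bar\zeta=Y$ and $\pi\zeta_k=X_k$. The vectors $\Delta_k:=\zeta_k-\bar\zeta$ are bounded, and $\pi\Delta_k\ne0$ for large $k$.

Along a subsequence, there are orthonormal vectors $e_1,\dots,e_p$ such that

$$
\Delta_k=\sum_{l=1}^p\alpha_{k,l}e_l,\qquad \alpha_{k,l}>0,\qquad \alpha_{k,l+1}/\alpha_{k,l}\to0 .
$$

To obtain them, let $e_1$ be a limit of $\Delta_k/\|\Delta_k\|$, subtract the component along $e_1$, and repeat with the remainders. Stop when the remainders vanish along a subsequence.

Let $l_0$ be the first index with $\pi e_{l_0}\neq0$. Put

$$\xi_k:=\sum_{l\le l_0}\alpha_{k,l}e_l,\qquad \omega_k:=\Delta_k-\xi_k .$$

Then $\|\omega_k\|=o(\alpha_{k,l_0})$, and in particular $\omega_k\to0$. For every linear map $L$,

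$$
\text{either } L\xi_k=0\text{ for all }k,\quad\text{or } L\xi_k\neq0 \text{ for large } k \text{ and }\|\omega_k\|=o(\|L\xi_k\|).\tag{A2}
$$

Indeed, if $l\le l_0$ is the first index with $Le_l\ne0$, then $\|L\xi_k\|\sim\alpha_{k,l}\|Le_l\|$.

Applying (A2) to $\pi$ gives $\pi\xi_k/\ell_k\to-T$. The vectors $\pi\xi_k$ lie on one fixed ray, so $\pi\xi_k=-\ell_k'T$ with $\ell_k'/\ell_k\to1$.

Fix $\theta'\in(\theta,1)$, and set

$$\nu:=1-\theta',\qquad \chi_k:=\nu\xi_k+\omega_k=\nu\Delta_k+\theta'\omega_k .$$

We claim that $\bar\zeta+\chi_k\in C$ for large $k$. Write a constraint of $C$ as

$$g(\bar\zeta+\chi)=g(\bar\zeta)+f^T\chi+\|G\chi\|^2 .$$

If $g(\bar\zeta)<0$, then convexity and boundedness give

$$g(\bar\zeta+\chi_k)=g(\bar\zeta+\nu\Delta_k)+o(1)\le\theta'g(\bar\zeta)+o(1)<0 .$$

Suppose that $g(\bar\zeta)=0$. Then $\|G\Delta_k\|^2\le-f^T\Delta_k$. By (A2), one of the following holds:

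$$
G\chi_k=G\Delta_k=G\omega_k,\qquad\text{or}\qquad \|G\chi_k\|^2=(\nu^2+o(1))\|G\Delta_k\|^2.\tag{A3}
$$

Applying (A2) to $f^T$ leaves two cases.

(1) If $f^T\xi_k=0$ for all $k$, then $f^T\chi_k=f^T\Delta_k$. By (A3), $\|G\chi_k\|\le\|G\Delta_k\|$ for large $k$. Hence $g(\bar\zeta+\chi_k)\le g(\zeta_k)\le0$.

(2) Otherwise $f^T\Delta_k<0$, $\|\omega_k\|=o(|f^T\Delta_k|)$, and $f^T\chi_k=(\nu+o(1))f^T\Delta_k$. Both alternatives in (A3) give $\|G\chi_k\|^2\le(\nu^2+o(1))|f^T\Delta_k|$. For the first alternative, this uses $\omega_k\to0$. Thus

$$g(\bar\zeta+\chi_k)\le(\nu^2-\nu+o(1))\,|f^T\Delta_k|<0 .$$

There are finitely many constraints, so the claim follows. Projecting gives $X_k+\theta'\ell_k'T\in R$. For large $k$ we have $\theta'\ell_k'\ge\theta\ell_k$, and convexity of $R$ completes the proof. ∎

### Appendix A.3. Proof of Theorem 1

We first find $\bar x\in S$, a bounded sequence $x_k\in S$, an index $i$, and a sign of $z$ such that, with $\ell_k:=\|\bar x-x_k\|>0$,

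$$
\frac{\bar x-x_k}{\ell_k}\to z,\qquad \sigma(x_k)\notin F,\qquad c_i^T\bar x=d_i,\qquad c_i^Tz>0.\tag{A4}
$$

Under Condition 1, set $\bar x=\sigma(x^0)$ and orient $z$ from $x^0$ to $\bar x$. Along a subsequence, all $\sigma(x_k)$ violate the same linear constraint $i$. Their limit $\bar x$ is feasible, so this constraint is active at $\bar x$. For large $k$, the vector $\sigma(x_k)-x_k$ is a positive multiple of $z$. Since $x_k$ is feasible, $c_i^Tz>0$.

Under Condition 2, the quadric is smooth at $\bar x$ and $z$ is tangent to it there. Hence it contains points $x_k=\bar x-\ell_k(z+o(1))$ with $\ell_k\to0$. These points are feasible for large $k$. Their reflections $\sigma(x_k)=\bar x+\ell_k(z+o(1))$ violate every constraint active at $\bar x$. This proves (A4) in both cases.

Replace $R$ by its intersection with the CQR defining (2). This can only increase $p_R$, and it ensures $p_R\ge p_0$. Put

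$$h(x):=x^TAx+\mu q_2(x),\qquad s(x):=d_i-c_i^Tx .$$

The points $X_k=(x_k,h(x_k))$ and $Y=(\bar x,h(\bar x))$ belong to $R$, because $x_k,\bar x\in S$. We have $Mz=0$ and

$$h(\bar x)-h(x_k)=(\bar x-x_k)^T\big(M(\bar x+x_k)+2\mu b\big).$$

Hence $(Y-X_k)/\ell_k\to T:=(z,2\mu b^Tz)$. Also, $h(x+\alpha z)=h(x)+2\alpha\mu b^Tz$ for all $x$ and $\alpha$.

Choose $\theta\in(0,1)$ with $1-\theta<\kappa/2$, and put $\tilde x_k:=x_k+\theta\ell_kz$. Lemma 2 gives $(\tilde x_k,h(\tilde x_k))\in R$ for large $k$. By (A4),

$$s(x_k)=\ell_k(c_i^Tz+o(1)),\qquad s(\tilde x_k)=(1-\theta+o(1))\,s(x_k).$$

We can therefore fix $k$ such that

$$
(\tilde x_k,h(\tilde x_k))\in R,\qquad s_k:=s(x_k)>0,\qquad s(\tilde x_k)<\kappa s_k/2.\tag{A5}
$$

Now consider

$$D(x):=(x-x_k)^TM(x-x_k)-\mu q_2(x).$$

This function is nonnegative on $F$. A zero of $D$ in $F$ lies on both the quadric and the line $x_k+\mathbb Rz$. Since $\sigma(x_k)\notin F$, the only such zero is $x_k$. Moreover, on $F$ we have $D\ge D+\hat\lambda q_2$, and the right side has the positive definite quadratic part $A+\hat\lambda B$. Therefore

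$$D_0:=\min\{D(x):x\in F,\ s(x)\le s_k/2\}>0 .$$

Set $\tau:=2D_0/s_k$ and $a:=-Mx_k-\mu b-\tau c_i/2$. For a constant $\gamma$,

$$
q_1(x)+\mu q_2(x)=h(x)+2a^Tx=\gamma+(x-x_k)^TM(x-x_k)+\tau s(x).\tag{A6}
$$

Since $\mu\in I_{PSD}$ and $s\ge0$ on $P$, we get $p_0(a)\ge\gamma$. On $F$, we have $q_1=\gamma+D+\tau s$, and either $s\ge s_k/2$ or $D\ge D_0$. Thus $p^*(a)\ge\gamma+\tau s_k/2$. Finally, (A5) and (A6) give

$$
p_R(a)\le\gamma+\tau s(\tilde x_k)<\gamma+\kappa\tau s_k/2\le(1-\kappa)p_0(a)+\kappa p^*(a).
$$

The function $p_R$ is upper semicontinuous, while $p_0$ and $p^*$ are continuous. The strict inequality between the two ends therefore holds on a neighborhood of $a$. Because $p_R\ge p_0$, it implies $p_0<p^*$ there. ∎

*Proof of Remark 1.* The proof of Lemma 1 applies to convex polynomials. Under Condition 1, Lemma 2 is needed only when $\ell_k\to\ell>0$. In the notation of Appendix A.2, pass to a subsequence with $\zeta_k\to\zeta\in C$, and put $e=\bar\zeta-\zeta$. Then $\pi e=\ell T$.

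If a constraint satisfies $g(\zeta+\theta'e)<0$, then $g(\zeta_k+\theta'e)<0$ for large $k$. Otherwise, convexity forces $g$ to vanish on $[\zeta,\bar\zeta]$, and hence on the whole line. By (A1), $g(\zeta_k+\theta'e)=g(\zeta_k)\le0$. Thus $X_k+\theta'\ell T\in R$ for large $k$, and the rest of the proof is unchanged. ∎

### Appendix A.4. Proof of Lemma 3

In an orthonormal eigenbasis of $A$, write $x=(u,y)$ with $u=z^Tx$. Then $h(x)=\sum_lm_ly_l^2-\mu$ with all $m_l>0$.

Near each point of the compact set $F\cap(x^0+\mathbb Rz)$, the function $\varphi$ is bounded above on $F$ by a multiple of $w$. This holds by hypothesis where $w=0$, and by continuity where $w>0$. By compactness of $F$, there are $K,\delta>0$ such that

$$\varphi(x)\le Kw(x)\quad\text{for }x\in F\text{ with }\|y-y^0\|_\infty\le2\delta .$$

Define

$$
g(x):=h(x)+\rho\varphi(x)-\tfrac12\sum_lm_l\big(|y_l-y_l^0|-\delta\big)_+^2 .
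$$

This function equals $h+\rho\varphi$ near $x^0$. If $\rho K\le\mu$, then $g\le h+\mu w=x^TAx$ at the points of $F$ with $\|y-y^0\|_\infty\le2\delta$. At the other points of $F$, the subtracted term is at least $\tfrac12\delta^2\min_l m_l$, so $g\le h\le x^TAx$ for small $\rho$.

For representability, use the identity

$$t^2-(|t|-\delta)_+^2=\min_v\{v^2+2\delta|t-v|\}.$$

It expresses $g$ as a positive combination of functions with representable epigraphs, plus the quadratic

$$h+\rho\varphi-\tfrac12\sum_lm_l(y_l-y_l^0)^2 .$$

The Hessian of this quadratic is $M+\rho Q$. For small $\rho>0$, it is positive definite on $z^\perp$. If $Qz=0$, it is therefore positive semidefinite. If $z^TQz>0$, the Schur complement of that block is $\rho z^TQz-O(\rho^2)>0$. In both cases the quadratic is convex. ∎

### Appendix A.5. Proof of Lemma 4

We prove the following local statement. For each $x^0\in F$, there are $\rho>0$ and a finite admissible family $\mathcal G$ containing $h$ such that every $x\in F$ near $x^0$ can be written as

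$$
x=(1-\eta)x'+\eta x'',\quad x',x''\in F\cap(x+\mathbb Rz),\quad\text{with}\quad\max_{g\in\mathcal G}g(x)\ge h(x)+\rho w(x').\tag{A7}
$$

By compactness, one finite family and one $\rho\in(0,\mu]$ then work on all of $F$. Since $h$ is constant along $z$ and $w(x')\ge0$, (A7) gives

$$
\max_{g\in\mathcal G}g(x)+2a^Tx\ge(1-\eta)\big(h(x')+2a^Tx'+\rho w(x')\big)+\eta\big(h(x'')+2a^Tx''\big).
$$

The right side is at least $(1-\eta)p_\rho(a)+\eta p_0(a)$, which proves the lemma.

Since no chord is feasible, the line $x^0+\mathbb Rz$ contains at most one point of $S$. We consider two cases.

(1) Suppose that $w(x^0)>0$. Choose an affine $\varphi$ with $\varphi(x^0)=2$ that is negative at the point of $S$ on this line, if there is one. Lemma 3 applies. Near $x^0$ we have $\varphi\ge1\ge w$, so (A7) holds with $x'=x''=x$.

(2) Suppose that $x^0\in S$. Then $u^0:=z^Tx^0\ne0$, since otherwise $x^0$ would be a feasible chord of length zero. Choose the sign of $z$ so that $u^0>0$.

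Let $I_+$ and $I_-$ consist of the constraints active at $x^0$ with $c_i^Tz>0$ and $c_i^Tz<0$, respectively. For such an $i$, let $x^{(i)}$ be the point where the line $x+\mathbb Rz$ meets $H_i$. It is an affine function of $x$, is constant along $z$, and equals $x^0$ when $x=x^0$. Write $u=z^Tx$ and $u_i=z^Tx^{(i)}$, and define

$$
\varphi_i(x):=\begin{cases}w(x^{(i)}),& i\in I_+,\\[2pt] w(x)-\frac\eta2\,w(x^{(i)})+2(u-u_i)^2,& i\in I_- .\end{cases}
$$

For $i\in I_+$, the Hessian $Q$ of $\varphi_i$ satisfies $Qz=0$. On $F$ near $x^0$, we have $0<u\le u_i$, so $\varphi_i\le w$.

For $i\in I_-$, the Hessian satisfies $z^TQz=2$. On $F$ near $x^0$, we have $u\ge u_i\ge u^0/2$ and $u-u_i\le\eta u^0/4$. Therefore

$$w(x^{(i)})=w(x)+u^2-u_i^2\ge u^0(u-u_i)\ge\tfrac4\eta(u-u_i)^2,$$

and again $\varphi_i\le w$.

Lemma 3 gives admissible functions equal to $h+\rho_i\varphi_i$ near $x^0$. Let $\mathcal G$ consist of these functions and $h$. Choose $\rho>0$ with $\rho\le\rho_i/2$ for all $i$.

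For $x\in F$, write $F\cap(x+\mathbb Rz)=[x^-,x^+]$, ordered along $z$. Let $x=(1-\theta)x^++\theta x^-$ with $\theta\in[0,1]$, taking $\theta=0$ if the endpoints coincide. For $x$ near $x^0$, the endpoints have the following properties.

- The point $x^+$ lies between $x$ and the upper intersection of the line with the sphere. Both tend to $x^0$ as $x\to x^0$. Hence $w(x^+)=0$, or $x^+=x^{(i)}$ for some $i\in I_+$.
- If $I_-=\emptyset$, there is a fixed $L>0$ with $x-Lz\in F$. Hence $\theta\le\|x^+-x\|/L\le\eta$.
- If $I_-\neq\emptyset$, then $x^-$ lies between $x$ and each $x^{(j)}$ with $j\in I_-$, so $x^-\to x^0$. The ball does not block the direction $-z$ near $x^0$. Hence $x^-=x^{(j)}$ for some $j\in I_-$.

If $\theta\le\eta$, take $x'=x^+$ and $x''=x^++(\theta/\eta)(x^--x^+)$. Either $w(x')=0$, or $w(x')=\varphi_i(x)$ for some $i\in I_+$. So (A7) holds.

If $\theta>\eta$, then $x^-=x^{(j)}$ for some $j\in I_-$. Concavity of $w$ gives $w(x)\ge\eta w(x^-)$, and so $\varphi_j(x)\ge w(x)/2$. Then (A7) holds with $x'=x''=x$. ∎

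### Appendix A.6. Proof of Lemma 5

(1) For each face $G$ of $P$ that meets the open ball, including $P$ itself, fix $x_G\in G$ with $w(x_G)>0$. Let $w_0>0$ be a lower bound for these finitely many values.

Let $x$ minimize $f(x):=h(x)+2a^Tx+\rho w(x)$ over $F$. If $w(x)=0$, then $p_\rho(a)=q_1(x)\ge p^*(a)$, so $p_\rho(a)=p^*(a)$.

Otherwise, let $G$ be the face of $P$ containing $x$ in its relative interior, and put $x_\tau:=x+\tau(x_G-x)$. This point is feasible for $\tau\in[0,1]$ and for small negative $\tau$. The derivative of $f(x_\tau)$ at zero therefore vanishes. For $\tau\in[0,1]$, this and concavity of $w$ give

$$f(x_\tau)\le p_\rho(a)+4\|M\|\tau^2,\qquad w(x_\tau)\ge\tau w_0 .$$

It follows that

$$p_0(a)\le f(x_\tau)-\rho w(x_\tau)\le p^*(a)-\big(\rho w_0\tau-4\|M\|\tau^2\big).$$

For a fixed small $\tau>0$, the quantity in parentheses is a positive number $\delta$ independent of $a$.

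(2) Let $\Phi$ be the convex envelope of $x^TAx$ on the compact convex set $F$. It is the supremum of the affine minorants of $x^TAx$ on $F$, and $\min_{x\in F}\{\Phi(x)+2a^Tx\}=p^*(a)$.

We check that $\Phi$ is upper semicontinuous on $F$. A point of $S$ is extreme in $F$, so $\Phi$ agrees there with its continuous majorant $x^TAx$. Near any other point, $F$ coincides with a polytope, and a finite convex function on a polytope is upper semicontinuous [18, Theorem 10.2].

Thus each point of $F$ has a neighborhood in $F$ on which some affine minorant exceeds $\Phi-\varepsilon$. Finitely many of these neighborhoods cover $F$. The corresponding minorants are admissible and define the required CQR. ∎
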